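# A DIMENSION-FREE COMPARISON OF THE SPECTRA OF A CONVEX BODY AND ITS SURFACE

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be a convex body in $\mathbf R^n$, $n\ge2$. We determine every Laplace–Beltrami eigenvalue of the surface of $K$, up to an absolute constant factor, from the Neumann eigenvalue of $K$ with the same index and the inradius of $K$. In particular, the first $2^{n^2}$ eigenvalues of the body and of its surface agree within a factor independent of the body, the dimension and the index. The ball shows that the exponent $n^2$ is of the right order. The proof uses Gaussian smoothing in one direction, and a maximum principle together with the Borsuk–Ulam theorem in the other.

## Introduction

Dyer, Frieze and Kannan [1989] proved that a random walk inside a convex body mixes rapidly by studying the *surface* of the body. The surface has non-negative Ricci curvature, so the isoperimetric inequality of Bérard, Besson and Gallot [1985] applies to it, and they carried the resulting bound into the interior. Their argument suggests a question. How much of the behaviour of diffusion inside a convex body can be read from diffusion on its surface? Does each mode of relaxation of the one have a counterpart in the other, decaying at about the same rate?

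In this paper we answer this question up to an absolute constant. Let $\lambda_k(K)$ be the $k$th non-zero Neumann eigenvalue of a convex body $K\subset\mathbf R^n$, let $\lambda_k(\partial K)$ be the $k$th non-zero eigenvalue of its surface, and let $r$ be its inradius. We show that for all $n\ge2$ and $k\ge1$,

$$\lambda_k(\partial K)\ \asymp\ \lambda_k(K)\,\bigl(1+r^2\lambda_k(K)\bigr)^{1/(n-1)},$$

where $\asymp$ denotes equality within an absolute constant factor. Nothing is assumed about the position, smoothness or curvature of $K$. The last factor is bounded for $k\le2^{n^2}$.

The closest published results that we know concern $k=1$. Kolesnikov and Milman [2014] bound the Poincaré constant of a body by quantities on its boundary. For surface measure their bound involves the isoperimetric ratio, which has order $\sqrt n$ for the cube. Kolesnikov and Milman [2018] bound $\lambda_1(\partial K)$ from below in terms of curvatures. Both papers use the theorem of Milman [2009] that, under non-negative curvature, the spectral gap is determined by the concentration of Lipschitz functions. That theorem addresses only the first eigenvalue, and passing to $\lambda_k$ by the ratio bound of Liu [2014] costs a factor $k^2$.

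For higher eigenvalues there are classical estimates by packing and covering; see Hassannezhad, Kokarev and Polterovich [2016]. In the form of our Proposition 2 they yield a comparison for fixed $n$. However, they count eigenvalues only within a factor exponential in $n$. Provenzano and Stubbe [2016] compare the spectrum of the surface with the Steklov spectrum, with errors depending on the geometry of the boundary. We know of no earlier dimension-free comparison between the higher eigenvalues of a body and of its surface.

Our proof divides into two cases. If the body or its surface is dense in some ball of a suitable radius, then eigenvalues are so numerous that an exponential error in counting them is harmless. Otherwise we transfer test functions. To go from the body to the surface, we smooth volume and surface area by a Gaussian and show that their ratio varies slowly. The opposite direction is harder, because two sheets of the surface can be close in space and far apart along the surface. We show that such places carry little of any low eigenfunction. We then move the rest of its positive and negative regions into the body by a maximum principle, and recover the index $k$ from the Borsuk–Ulam theorem.

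In §1 we state the results. In §2 we derive them from a transfer theorem, which is proved in §3. The technical Propositions are collected in §4, and §5 contains some remarks.

### Notation and values used throughout

$K$ is a convex body in $\mathbf R^n$, $n\ge2$, with inradius $r$ and surface $\Sigma=\partial K$. With $\Phi$ the standard normal distribution function, put

$$m=n-1,\qquad s=10^{-3},\qquad \tau=\tfrac12\Phi(-9),\qquad \epsilon=\tau^3 .$$

The letters $C,C'$ denote absolute constants, at least 1, which may change from line to line.

$B$ is the closed unit ball, $\omega_n$ is its volume, and $B(z,\rho)$ is the open Euclidean ball. For a set $X$ we write $X(\alpha)=X+\alpha B$, and $|X|$ is its volume or area, as appropriate.

Geodesic distance on $\Sigma$ is denoted by $d$, and Euclidean distance to a set by $\operatorname{dist}$. When $\Sigma$ is smooth, $\nu$ is the outer normal, $\kappa_i\ge0$ are the principal curvatures, and $H=\sum\kappa_i$.

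The letter $M$ stands for $K$ or $\Sigma$, or occasionally $\mathbf R^n$. For a Lipschitz function $\phi\ne0$ on $M$ let $R(\phi)=\int_M|\nabla\phi|^2/\int_M\phi^2$. For a bounded, relatively open $U\subseteq M$, let $\Lambda_M(U)$ be the infimum of $R(\phi)$ over all $\phi$ vanishing on $M\setminus U$, with $\Lambda_M(\emptyset)=\infty$. Replacing $\phi$ by $(|\phi|-\eta)_+$ shows that we may restrict to $\phi\ge0$ with compact support in $U$.

We use the following known facts for smooth $K$. The first three rest on convexity and on the non-negative Ricci curvature of $\Sigma$.

**(F1)** The measure of an intrinsic ball of radius $\rho$ in $M$, divided by $\rho^n$, is non-increasing in $\rho$. On $\Sigma$ this follows from the Bishop–Gromov theorem, and on $K$ by dilation.

**(F2)** (Li and Yau [1986].) The heat kernel of $M$, with Neumann conditions if $M=K$, satisfies $p_t(x,x)\le2^{n/2}e^{\rho^2/4t}p_{2t}(x,y)$ whenever $x,y$ are within intrinsic distance $\rho$.

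**(F3)** (Wang [1997]; Bakry, Gentil and Ledoux [2014].) On $\Sigma$, the operator $P=e^{\Delta}$ satisfies $|\nabla Pv|\le P|\nabla v|$ and $(Pf(y))^2\le e^{d(x,y)^2/2}P(f^2)(x)$.

**(F4)** (Brascamp and Lieb [1976].) If $\mu$ is a Gaussian measure of identity covariance, conditioned on a convex body or on all of $\mathbf R^n$, then $\operatorname{Var}_\mu f\le\int|\nabla f|^2d\mu$.

**(F5)** Let $\psi\ge0$ be Lipschitz with compact support, and let $V>0$ be the measure of $\{\psi>0\}$. Then

$$n\Bigl(\frac{\omega_n}{V}\Bigr)^{1/n}\!\int\psi\le\int|\nabla\psi|\ \text{ on }\mathbf R^n,\qquad m\Bigl(\frac{\omega_m}{V}\Bigr)^{1/m}\!\int\psi\le\int(|\nabla\psi|+H\psi)\ \text{ on }\Sigma .$$

These follow by Hölder's inequality from the sharp $L^1$ Sobolev inequality and from the sharp Michael–Simon inequality of Brendle [2021], which gives $m\omega_m^{1/m}\|\psi\|_{m/(m-1)}\le\int_\Sigma(|\nabla\psi|+H\psi)$. For $m=1$, use instead $\int|\psi'|\ge2(\max\psi-\min\psi)$ and $\int H=2\pi$.

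## 1. The two spectra

For $M=K$ or $\Sigma$ and $k\ge0$, define

$$\lambda_k(M)=\inf_{\dim E=k+1}\ \max_{0\ne\phi\in E}R(\phi),$$

where $E$ ranges over linear spaces of Lipschitz functions on $M$. These are the Neumann eigenvalues of $K$ and the Laplace–Beltrami eigenvalues of $\Sigma$, with multiplicity and starting from $\lambda_0=0$. Let $N_M(\lambda)$ be the number of $k\ge0$ with $\lambda_k(M)\le\lambda$.

**Theorem 1** There is an absolute constant $C$ such that, for every $n\ge2$, every convex body $K\subset\mathbf R^n$ and every $k\ge1$,

$$\frac1C\ \le\ \frac{\lambda_k(\Sigma)}{\lambda_k(K)\bigl(1+r^2\lambda_k(K)\bigr)^{1/(n-1)}}\ \le\ C .$$

**Corollary** Under the same hypotheses,

$$C^{-1}\lambda_k(K)\le\lambda_k(\Sigma)\le C\,k^{2/(n(n-1))}\,\lambda_k(K).$$

Thus $\lambda_k(\Sigma)\asymp\lambda_k(K)$ for $1\le k\le2^{n^2}$. If $K$ is a ball, then $\lambda_k(\Sigma)/\lambda_k(K)\asymp k^{2/(n(n-1))}$ for all $n\ge2$ and $k\ge1$.

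By Proposition 9 of §4 it is enough to treat smooth bodies, and from now on $K$ is smooth. We call

- $K$ *sparse* if $|K\cap B(z,n)|\le\omega_n(\epsilon n)^n$ for every $z\in\mathbf R^n$;
- $\Sigma$ *sparse* if $|\Sigma\cap B(z,n)|\le\omega_m(\epsilon n)^m$ for every $z\in\mathbf R^n$.

These conditions depend on the scale, which we will choose so that the eigenvalue under study is of order one. The main work lies in the following transfer theorem.

**Theorem 2** Let $k\ge1$.

(a) If $K$ is sparse and $\lambda_k(K)\le1/101$, then $\lambda_k(\Sigma)\le4$.

(b) If $\Sigma$ is sparse and $\lambda_k(\Sigma)\le1$, then $\lambda_k(K)\le2\cdot10^7$.

## 2. Proof of the comparison

We assume Theorem 2. We also use two counting estimates from Proposition 2, valid for $M=K$ or $\Sigma$ and all $t>0$:

$$N_M(1)\le C^n\frac{|M(n)|}{|nB|},\tag{1}$$

$$N_M(2t^2)\ge\Bigl(\frac t3\Bigr)^n\frac{|M(n/t)|}{|nB|}.\tag{2}$$

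The ratio in Theorem 1 is invariant under dilation.

**The upper bound.** Dilate so that $\lambda_k(K)=1/101$. We must show that $\lambda_k(\Sigma)\le C\max\{1,r^{2/m}\}$. If $K$ is sparse, this follows from Theorem 2(a).

Otherwise $|K\cap B(z,n)|>\epsilon^n|nB|$ for some $z$, and Proposition 3 gives $|K(n)|\le C^n|K|$. Also $|K|\le r|\Sigma|$, since the inner parallel bodies of $K$ have surface area at most $|\Sigma|$. By (1),

$$k+1\le N_K(1)\le C^n\,r\,|\Sigma|/|nB| .$$

On the other hand $|\Sigma(\alpha)|\ge\alpha|\Sigma|$, so (2) gives $N_\Sigma(2t^2)\ge3^{-n}t^m|\Sigma|/|nB|$. This is at least $k+1$ when $t^m=(3C)^nr$. As $n/m\le2$, we obtain $\lambda_k(\Sigma)\le2t^2\le C'r^{2/m}$.

**The lower bound.** Dilate so that $\lambda_k(\Sigma)=1$, and write $\lambda=\lambda_k(K)$. Since

$$\lambda(1+r^2\lambda)^{1/m}\le\lambda+(r^2\lambda^n)^{1/m},$$

it suffices to show that $\lambda\le C$ and $\lambda\le Cr^{-2/n}$.

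If $\Sigma$ is sparse, the first bound follows from Theorem 2(b). Otherwise choose $z$ with $|\Sigma\cap B(z,n)|>\omega_m(\epsilon n)^m$. Let $t\ge1$ and $L=K(n/t)$. Consider the outer normal segments of length $n/t$ based on $\Sigma\cap B(z,n)$. They are disjoint and lie in $L\cap B(z,2n)$, and the map $(x,\alpha)\mapsto x+\alpha\nu(x)$ has Jacobian at least 1. Using $\omega_n\le2\omega_m$, we get

$$|L\cap B(z,2n)|\ge\frac nt\,\omega_m(\epsilon n)^m\ge\frac{\epsilon^n|nB|}{2t}.$$

Proposition 3 now gives $|\Sigma(n)|\le|L(2n)|\le C^nt\,|L|$. By (1) and (2),

$$k+1\le N_\Sigma(1)\le C^n\,t^{1-n}\,N_K(2t^2).$$

Taking $t=C^2$ shows that $\lambda\le2C^4$.

The second bound follows from the first if $r\le n$. Suppose $r>n$, and place the origin so that $rB\subseteq K$. Then $\Sigma(n)$ lies in $(1+n/r)K$ and misses the interior of $(1-n/r)K$. Hence $|\Sigma(n)|\le2^nn^2|K|/r$, and (1) gives

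$$k+1\le C^n|K|/(r\,|nB|).$$

By (2), $N_K(2t^2)\ge(t/3)^n|K|/|nB|$, which is at least $k+1$ for $t=3Cr^{-1/n}$. Thus $\lambda\le C'r^{-2/n}$, and Theorem 1 is proved.

**The Corollary.** From (2) we have $N_K(2t^2)\ge(tr/3n)^n$. Therefore $r^2\lambda_k(K)\le18n^2(k+1)^{2/n}$. Since $n^{2/m}\le4$, Theorem 1 gives the stated inequalities.

For $K=B$, apply (1) to the dilate $tB$ with $t^2=\lambda_k(B)$. This gives $k+1\le C^n(1+t/n)^n$, so $1+\lambda_k(B)\ge k^{2/n}/C'$. The assertion about the ball follows from Theorem 1. ■

## 3. Transferring the low eigenvalues

**Lemma 1** Part (a) of Theorem 2 holds.

**Proof** Let $\gamma$ be the standard Gaussian density on $\mathbf R^n$, and define

$$Z(y)=\int_K\gamma(x-y)\,dx,\qquad S(y)=\int_\Sigma\gamma(x-y)\,dx,\qquad w=S/Z .$$

Let $\mu_y$ be the probability measure on $K$ with density $\gamma(x-y)/Z(y)$. In this proof $\|\cdot\|$ is the norm of $L^2(Z\,dy)$.

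Let $E$ be the span of the Neumann eigenfunctions of indices $0,\dots,k$. For $u\in E$ put

$$g(y)=\int u\,d\mu_y,\qquad \psi=\frac g{\sqrt{1+w}},\qquad f=(\psi*\gamma)|_\Sigma .$$

The map $u\mapsto f$ is linear. It suffices to show that $f\ne0$ and $R(f)\le4$ whenever $u\ne0$.

The first step, from $u$ to $g$, is that of Klartag and Putterman [2021]. We have $\nabla g(y)=\operatorname{Cov}_{\mu_y}(u,x)$, so two applications of (F4) give

$$|\nabla g(y)|^2\le\operatorname{Var}_{\mu_y}u\le\int|\nabla u|^2d\mu_y .$$

Multiply by $Z(y)$ and integrate. This yields $\|\nabla g\|^2\le\frac1{101}\int_Ku^2$ and $\|g\|^2\ge\frac{100}{101}\int_Ku^2$. We may therefore normalise so that $\|g\|=1$ and $\|\nabla g\|\le0.1$.

*The energy of $\psi$.* By Proposition 5,

$$|\nabla w|^2\le w^2-\Delta Z/Z,\qquad|\nabla Z|\le wZ,$$

and $\nabla\log w$ is bounded. The functions $g$ and $\nabla g$ are also bounded, while $Z$ and its derivatives decay rapidly, so we may integrate by parts. Writing $X=\|g\,\nabla\log(1+w)\|$, we obtain

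$$\begin{aligned}X^2&\le1-\int\frac{g^2}{(1+w)^2}\,\Delta Z=1+\int\nabla\Bigl(\frac{g^2}{(1+w)^2}\Bigr)\cdot\nabla Z\\&\le1+\int\frac{2w}{(1+w)^2}\Bigl(|g||\nabla g|+g^2|\nabla\log(1+w)|\Bigr)Z\ \le\ 1+\tfrac12(0.1+X).\end{aligned}$$

Hence $X\le1.4$. Since $S/(1+w)\le Z$,

$$\int|\nabla\psi|^2S\le\bigl(\|\nabla g\|+X/2\bigr)^2\le0.64 .\tag{3}$$

*The mass of $\psi$.* The Gaussian isoperimetric inequality says that $S\ge\Phi'(\Phi^{-1}(Z))$. As $\Phi'(-a)\ge a\Phi(-a)$ for $a>0$, we have $w\ge9$ wherever $Z\le2\tau$. We show that little of $g$ lies elsewhere.

Let $U=\{Z>\tau\}$. Since $K$ is sparse, every $z$ satisfies

$$|U\cap B(z,n)|\le\frac1\tau\int\gamma(h)\,|K\cap B(z+h,n)|\,dh\le\omega_n(\epsilon n/\tau)^n .$$

By Proposition 4(b), $\Lambda_{\mathbf R^n}(U)\ge\tau^2/(4\epsilon^2)-2\ge20\tau^{-3}$.

Test this with $\phi=g\,(Z-\tau)_+$. Since $Z\le1$ and $|\nabla Z|\le1$,

$$\int|\nabla\phi|^2\le\int_U(|\nabla g|+|g|)^2\le2/\tau .$$

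Thus $\int\phi^2\le\tau^2/10$, and so $\int_{Z>2\tau}g^2Z\le\tau^{-2}\int\phi^2\le0.1$. It follows that

$$\int\psi^2S=\int g^2\frac w{1+w}\,Z\ge0.81 .\tag{4}$$

Finally, Jensen's inequality and (F4) give, at each point of $\Sigma$,

$$|\nabla f|^2\le|\nabla\psi|^2*\gamma,\qquad f^2\ge\psi^2*\gamma-|\nabla\psi|^2*\gamma .$$

Integrating over $\Sigma$ and using (3) and (4), we get $\int_\Sigma|\nabla f|^2\le0.64$ and $\int_\Sigma f^2\ge0.17$. ■

For the other direction we need to name the places where two sheets of $\Sigma$ nearly meet. Let

$$\begin{aligned}F_0&=\{x\in\Sigma:\ |x-x'|\le2s\text{ and }d(x,x')\ge1/5\text{ for some }x'\in\Sigma\},\\F&=\{x\in\Sigma:\ |x-x'|<3s\text{ and }d(x,x')>1/10\text{ for some }x'\in\Sigma\}.\end{aligned}$$

The set $F_0$ is closed and $F$ is open. Every $x$ with $d(x,F_0)<s$ belongs to $F$.

**Lemma 2** Part (b) of Theorem 2 holds.

**Proof** Now $\|\cdot\|$ is the norm of $L^2(\Sigma)$. Let $E$ be the span of the eigenfunctions of $\Sigma$ of indices $0,\dots,k$, and identify its unit sphere with $S^k$. For $u\in S^k$ define

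$$\begin{aligned}A_u&=\{x\in\Sigma\setminus F_0:\ u(y)>0\text{ whenever }d(x,y)\le1/10\},\\\Omega_u&=\{x\in K:\ \operatorname{dist}(x,A_u)<s\}.\end{aligned}$$

We verify the hypotheses of Proposition 8 for the sets $\Omega_u$.

By compactness, $\{(u,x):x\in A_u\}$ is open in $S^k\times\Sigma$. Hence $\{(u,x):x\in\Omega_u\}$ is open in $S^k\times K$.

If $y\in A_u$ and $y'\in A_{-u}$, then $d(y,y')>1/5$, since otherwise $u$ would have both signs at a midpoint. As $y\notin F_0$, it follows that $|y-y'|>2s$. Thus $\Omega_u\cap\Omega_{-u}=\emptyset$.

It remains to bound $\Lambda_K$ for one of these two sets. Fix $u$, and let $\delta(x)$ be the geodesic distance from $x$ to $\{u=0\}$, taken to be infinite if that set is empty. All the eigenvalues involved are at most 1, so $u=Pv$ for some $v\in E$ with $\|\nabla v\|\le e$. By (F3),

$$|\nabla u(y)|^2\le e^{1/50}P(|\nabla v|^2)(x)\qquad\text{if }d(x,y)\le1/5 .$$

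If $\delta(x)\le1/5$, integrate $\nabla u$ along a shortest path from $x$ to a zero of $u$. This gives $u(x)^2\le\frac1{25}e^{1/50}P(|\nabla v|^2)(x)$. Therefore

$$\int_{\delta\le1/5}u^2\le e^{2.02}/25<1/2 .$$

Put

$$\phi=u\cdot\min\{1,(10\delta-1)_+\},\qquad\chi=\min\{1,d(\cdot,F_0)/s\}.$$

Then $0.7\le\|\phi\|\le1$ and $\|\nabla\phi\|\le11$. Consequently both $\chi\phi$ and $(1-\chi)\phi$ have gradients of norm at most $1011$.

The function $(1-\chi)\phi$ vanishes off $F$. Since $\Sigma$ is sparse, Proposition 6 gives $\Lambda_\Sigma(F)\ge(12\epsilon)^{-2}-2\ge5055^2$. So $\|(1-\chi)\phi\|\le0.2$, whence $\|\chi\phi\|\ge0.5$ and $R(\chi\phi)\le2022^2$.

The positive and negative parts of $\chi\phi$ vanish off $A_u$ and $A_{-u}$ respectively. Hence

$$\min\{\Lambda_\Sigma(A_u),\Lambda_\Sigma(A_{-u})\}\le2022^2 .$$

By Proposition 7,

$$\min\{\Lambda_K(\Omega_u),\Lambda_K(\Omega_{-u})\}\le2\cdot2022^2+6/s^2<2\cdot10^7 .$$

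Proposition 8 completes the proof of the Lemma, and with it that of Theorem 2. ■

## 4. Technical Results

The first Proposition is familiar from the study of shortest paths on polytopes; see Hershberger and Suri [1998].

**Proposition 1** For $x,x'\in\Sigma$,

$$d(x,x')\,|\nu(x)+\nu(x')|\le2|x-x'| .$$

Among any three points of $\Sigma$, some two satisfy $d(x,x')\le2|x-x'|$.

**Proof** We may assume that $\theta=\nu(x)+\nu(x')\ne0$. Let $W\supseteq K$ be the intersection of the supporting half-spaces at $x$ and $x'$. Both normals make an angle of cosine $|\theta|/2$ with $\theta$, so $\partial W$ is a graph over $\theta^\perp$.

Lift to $\partial W$ the segment joining the projections of $x$ and $x'$. The resulting path has length at most $2|x-x'|/|\theta|$ and avoids the interior of $K$. The nearest-point map onto $K$ sends it into $\Sigma$ without increasing its length.

For the last assertion, some two of any three unit vectors have inner product at least $-1/2$, and their sum has length at least 1. ■

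**Proposition 2** Inequalities (1) and (2) hold.

**Proof** Take a maximal set of points of $M$ at mutual intrinsic distances at least $n$, and let $J$ be its size. The intrinsic balls $D_1,\dots,D_J$ of radius $n$ about these points cover $M$.

For $x\in D_i$, apply (F2) with $t=n$ and $\rho=2n$, and integrate over $y\in D_i$. This gives $p_n(x,x)\le2^{n/2}e^n/|D_i|$. Hence

$$e^{-n}N_M(1)\le\int_Mp_n(x,x)\,dx\le2^{n/2}e^nJ .$$

The open Euclidean balls of radius $n/4$ about the same points lie in $M(n)$. No point belongs to three of them; for $M=\Sigma$ this is Proposition 1. So $J\le2\cdot4^n|M(n)|/|nB|$, which proves (1).

Next let $V(a)$ be the measure of the intrinsic ball of radius $a$ about a point $x\in M$. Consider the tent function equal to the positive part of $\rho$ minus the intrinsic distance from $x$. Its energy is at most $V(\rho)$. By (F1), the integral of its square is

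$$2\int_0^\rho(\rho-a)V(a)\,da\ge\frac{2\rho^2V(\rho)}{(n+1)(n+2)} .$$

Its Rayleigh quotient is therefore at most $2n^2/\rho^2$.

Take a maximal set of points of $M$ at mutual Euclidean distances at least $2\rho$. Their tents are positive on disjoint sets, and the Euclidean balls of radius $3\rho$ about them cover $M(\rho)$. Thus $N_M(2n^2/\rho^2)\ge|M(\rho)|/|3\rho B|$. Putting $\rho=n/t$ gives (2). ■

The next Proposition is a case of Ruzsa's triangle inequality.

**Proposition 3** For a convex body $L$, a point $z$ and $\rho>0$,

$$|L(\rho)|\cdot|L\cap B(z,\rho)|\le4^n|L|\,|\rho B| .$$

**Proof** Write $x\in L(\rho)$ as $a+b$ with $a\in L$ and $|b|\le\rho$. Then $a+(L\cap B(z,\rho))$ is contained in $2L\cap B(x+z,2\rho)$. The volume of the latter set, integrated over all $x\in\mathbf R^n$, equals $|2L|\,|2\rho B|$. ■

The averaging argument below is due to Lieb [1983].

**Proposition 4** (a) If $M=\mathbf R^n$ or $\Sigma$, and $U\subseteq M$ is bounded and relatively open, then

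$$\inf_z\Lambda_M(U\cap B(z,n))\le\Lambda_M(U)+2 .$$

(b) If $U\subset\mathbf R^n$ is bounded and open, and $|U\cap B(z,n)|\le\omega_n(\eta n)^n$ for all $z$, then $\Lambda_{\mathbf R^n}(U)\ge(2\eta)^{-2}-2$.

**Proof** Let $\zeta$ be the multiple of $(n-|x|)_+$ with $\int\zeta^2=1$. The calculation in Proposition 2 gives $\int|\nabla\zeta|^2\le2$.

Given $\phi$ vanishing off $U$, put $\phi_z(x)=\phi(x)\zeta(x-z)$. Since $\int\zeta\nabla\zeta=0$,

$$\int\!\!\int_M\phi_z^2\,dx\,dz=\int_M\phi^2,\qquad\int\!\!\int_M|\nabla\phi_z|^2dx\,dz\le\int_M|\nabla\phi|^2+2\int_M\phi^2 .$$

So some $\phi_z\ne0$ has $R(\phi_z)\le R(\phi)+2$, proving (a).

In (b), apply (F5) to $\psi=\phi_z^2$. We get $\eta^{-1}\int\phi_z^2\le2\int|\phi_z||\nabla\phi_z|$, so $R(\phi_z)\ge(2\eta)^{-2}$ by Cauchy–Schwarz. ■

We now use the enlargements $K(\alpha)$. Differentiating a Brunn–Minkowski inequality twice at the boundary is the method of Colesanti [2008]; see also Kolesnikov and Milman [2018]. Here we need the mixed derivative with respect to enlargement and translation.

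**Proposition 5** With $Z,S,w$ as in Lemma 1,

$$|\nabla w|^2\le w^2-\Delta Z/Z,\qquad|\nabla Z|\le\min\{S,1\},\qquad|\nabla\log w|\le\operatorname{diam}K .$$

**Proof** For $\alpha\ge0$ let $Z_\alpha(y)=\int_{K(\alpha)}\gamma(x-y)\,dx$. The set $\{(\alpha,x):x\in K(\alpha)\}$ is convex. By the theorem of Prékopa [1973] that marginals of log-concave functions are log-concave, $G(\alpha,y)=\log Z_\alpha(y)$ is concave. Moreover

$$\partial_\alpha Z_\alpha(y)=\int_\Sigma\gamma(x+\alpha\nu-y)\prod_i(1+\alpha\kappa_i)\,dx,$$

so $G$ is smooth up to $\alpha=0$.

At $\alpha=0$ we have $\partial_\alpha G=w$. By the divergence theorem,

$$\partial_\alpha^2Z_\alpha=\int_\Sigma\bigl(H\gamma(x-y)+\nu\cdot\nabla\gamma(x-y)\bigr)dx\ge\Delta Z .$$

Thus $0\le-\partial_\alpha^2G\le w^2-\Delta Z/Z$. For a unit vector $\theta$, differentiation in $y$ gives

$$0\le-\partial_\theta^2G=1-\operatorname{Var}_{\mu_y}(x\cdot\theta)\le1 .$$

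Concavity implies $(\partial_\theta w)^2\le(\partial_\alpha^2G)(\partial_\theta^2G)$, which proves the first inequality.

For the second, use $\nabla Z=-\int_\Sigma\gamma(x-y)\nu\,dx$ and $|\partial_\theta Z|\le\int|\partial_\theta\gamma|\le1$. For the third, $\nabla\log S-\nabla\log Z$ is the difference of the barycentres of two probability measures on $K$. ■

**Proposition 6** If $\Sigma$ is sparse, then $\Lambda_\Sigma(F)\ge(12\epsilon)^{-2}-2$.

**Proof** For $x\in F$ define the distance to the opposite sheet,

$$h(x)=\min\{|x-y|:\ y\in\Sigma,\ d(x,y)\ge0.05\},$$

so that $0<h<3s$. We will show that $h$ is locally 1-Lipschitz and that $\Delta h\le-H/2$ on $F$ in the sense of distributions.

Fix $x_0\in F$, and choose $x'$ with $|x_0-x'|<3s$ and $d(x_0,x')>0.1$. Let $y\in\Sigma$ satisfy $|y-x_0|<4s$, and apply Proposition 1 to $x_0,x',y$. The pair it provides cannot be $x_0,x'$. So $d(x_0,y)<8s$ or $d(x',y)<14s$, and therefore

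$$d(x_0,y)<0.008\quad\text{or}\quad d(x_0,y)>0.086 .\tag{5}$$

Let $Y=\{y\in\Sigma:d(x_0,y)\ge0.06\}$, and let $x\in F$ satisfy $d(x,x_0)<s$. Every point of $Y$ is admissible in the definition of $h(x)$. By (5), every minimiser lies in the relative interior of $Y$. Hence $h=\operatorname{dist}(\cdot,Y)$ near $x_0$. In particular, $h$ is locally 1-Lipschitz and locally semiconcave.

Let $y$ be a minimiser for $x_0$. Since $y$ is interior to $Y$ and $K$ is convex, $y=x_0+h(x_0)\nu(y)$. Proposition 1 gives $|\nu(x_0)+\nu(y)|\le6s/0.05<1$, so $\nu(x_0)\cdot\nu(y)\le-1/2$.

For $x\in\Sigma$ near $x_0$, the implicit function theorem shows that the ray from $x$ in direction $\nu(y)$ meets $\Sigma$ near $y$, and hence in $Y$. It does so no later than it meets the supporting hyperplane at $y$. Thus

$$h(x)\le\ell(x):=(y-x)\cdot\nu(y),$$

with equality at $x_0$. The position vector satisfies $\Delta x=-H\nu$ on $\Sigma$, so

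$$\Delta\ell(x_0)=H(x_0)\,\nu(x_0)\cdot\nu(y)\le-H(x_0)/2 .$$

A semiconcave function is twice differentiable almost everywhere, and the singular part of its Laplacian is non-positive. This proves that $\Delta h\le-H/2$.

Consequently, for Lipschitz $\psi\ge0$ with compact support in $F$,

$$\int H\psi\le2\int\nabla h\cdot\nabla\psi\le2\int|\nabla\psi| .$$

Now let $\phi\ne0$ have compact support in $F\cap B(z,n)$, and apply (F5) to $\psi=\phi^2$. Sparseness gives

$$\frac1{2\epsilon}\int\phi^2\le\frac m{\epsilon n}\int\phi^2\le3\int|\nabla(\phi^2)|=6\int|\phi||\nabla\phi| .$$

So $R(\phi)\ge(12\epsilon)^{-2}$, and Proposition 4(a) finishes the proof. ■

The next proof uses a maximum principle in two variables, in the manner of Korevaar [1983] and Andrews and Clutterbuck [2011]. One variable ranges over the body and the other over its surface.

**Proposition 7** Let $A\subseteq\Sigma$ be open, and let $\Omega=\{x\in K:\operatorname{dist}(x,A)<s\}$. Then

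$$\Lambda_K(\Omega)\le2\Lambda_\Sigma(A)+6/s^2 .$$

**Proof** Assume $A\ne\emptyset$. Choose a compact connected smooth domain $A'\subseteq A$ whose first Dirichlet eigenvalue $a$ is as close as we please to $\Lambda_\Sigma(A)$. Let $\phi$ be the corresponding eigenfunction, positive in the interior. (If $A'=\Sigma$, then $a=0$ and $\phi=1$.)

Fix $0<t<s$. Choose a smooth $\chi:K\to[0,1]$ which equals 1 near $K\cap A'(t)$ and vanishes off $\Omega$. Put $W=1-\chi^2+|\nabla\chi|^2$. For $j\ge1$, let $v>0$ be the first Neumann eigenfunction of $-\Delta+jW$ on $K$, with $\int v^2=1$ and eigenvalue $\beta$. We claim that

$$\beta\le2a+6/t^2 .\tag{6}$$

Given (6), we have $\int|\nabla v|^2\le2a+6/t^2$ for every $j$, and $\int Wv^2\to0$ as $j\to\infty$. Hence $\limsup R(\chi v)\le2a+6/t^2$, and the Proposition follows.

To prove (6), let $\xi(z)=3\log(1-|z|^2/t^2)$ and consider

$$\Theta(x,y)=2\log\phi(y)+\xi(x-y)-\log v(x)$$

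for $x\in K$ and $y$ in the interior of $A'$, with $|x-y|<t$. This function tends to $-\infty$ as $y\to\partial A'$ or $|x-y|\to t$, so it attains a maximum at some $(x,y)$. There $W(x)=0$. Write

$$q=\frac{|x-y|^2}{t^2},\qquad p=\nabla\xi(x-y)=-\frac{6(x-y)}{t^2(1-q)} .$$

The gradient of $\Theta$ vanishes at $(x,y)$ and its Hessian is non-positive. This is clear unless $x\in\Sigma$. In that case the Neumann condition and convexity show that the outer normal derivative of $\Theta$ in $x$ is $p\cdot\nu(x)\le0$. Maximality forces it to be zero. The Hessian is then non-positive on a half-space of directions, and hence on all directions.

Write $\nu=\nu(y)$, and let $p^\top$ be the component of $p$ orthogonal to $\nu$. The first-order conditions are

$$\nabla\log v(x)=p,\qquad2\nabla\log\phi(y)=p^\top .$$

Let $e_1,\dots,e_m$ be principal directions at $y$. For each $i$, move $x$ along the line with velocity $e_i$, and simultaneously move $y$ along the geodesic with that initial velocity. Then $x-y$ has initial velocity zero and acceleration $\kappa_i\nu$. In one further variation, fix $y$ and move $x$ with velocity $\nu$. Adding these $n$ second derivatives gives

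$$2\Delta_\Sigma\log\phi(y)+H(y)\,p\cdot\nu+\partial_\nu^2\xi(x-y)-\Delta\log v(x)\le0 .$$

By convexity $(x-y)\cdot\nu\le0$, so the term containing $H$ is non-negative. The eigenvalue equations give

$$2\Delta_\Sigma\log\phi(y)=-2a-\tfrac12|p^\top|^2,\qquad\Delta\log v(x)=-\beta-|p|^2 .$$

Therefore

$$\begin{aligned}\beta&\le2a-\tfrac12|p|^2-\partial_\nu^2\xi(x-y)\\&\le2a+\frac1{t^2}\Bigl(-\frac{18q}{(1-q)^2}+\frac6{1-q}+\frac{12q}{(1-q)^2}\Bigr)=2a+\frac6{t^2}\cdot\frac{1-2q}{(1-q)^2}.\end{aligned}$$

The last fraction is at most 1, which proves (6). ■

The passage from $u$ to $\Omega_u$ in Lemma 2 is not linear. We therefore use the Lusternik–Schnirelmann form of the minimax principle, with odd maps in place of subspaces.

**Proposition 8** Let $\Omega_u\subseteq K$, $u\in S^k$, be sets such that $\{(u,x):x\in\Omega_u\}$ is open in $S^k\times K$. Suppose that for every $u$,

$$\Omega_u\cap\Omega_{-u}=\emptyset,\qquad\min\{\Lambda_K(\Omega_u),\Lambda_K(\Omega_{-u})\}<L .$$

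Then $\lambda_k(K)\le L$.

**Proof** If $\Lambda_K(\Omega_u)<L$, choose $\phi$ with compact support in $\Omega_u$ and $R(\phi)<L$. Its support lies in $\Omega_{u'}$ for all $u'$ in an open neighbourhood of $u$.

By compactness we obtain finitely many functions $\phi_j$ and open sets $U_j$ with three properties: $R(\phi_j)<L$; the support of $\phi_j$ lies in $\Omega_u$ for all $u\in U_j$; and the sets $\pm U_j$ cover $S^k$. Let $a_j\ge0$ be a continuous function on $S^k$ that is positive exactly on $U_j$, and put

$$G_u=\Bigl(\sum_ja_j(u)^2\phi_j^2\Bigr)^{1/2}.$$

Then $G_u$ is Lipschitz and vanishes off $\Omega_u$. Almost everywhere $|\nabla G_u|^2\le\sum_ja_j(u)^2|\nabla\phi_j|^2$, so $\int|\nabla G_u|^2\le L\int G_u^2$.

The functions $G_u$ and $G_{-u}$ have disjoint supports and are not both zero. Thus $u\mapsto G_u-G_{-u}$ is an odd continuous map from $S^k$ to $L^2(K)\setminus\{0\}$, all of whose values have Rayleigh quotient at most $L$. By the Borsuk–Ulam theorem, one of these values is orthogonal to the $k$ eigenfunctions of indices $0,\dots,k-1$. Hence $\lambda_k(K)\le L$. ■

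**Proposition 9** Every convex body $K$ is a Hausdorff limit of smooth convex bodies $K_j$. For such a sequence the inradii converge to that of $K$, and for each $k$,

$$\lambda_k(K_j)\to\lambda_k(K),\qquad\lambda_k(\partial K_j)\to\lambda_k(\partial K).$$

**Proof** The existence of the approximation and the continuity of the inradius are standard. Place the origin in the interior of $K$. For large $j$, the gauges of the $K_j$ are uniformly Lipschitz and converge locally uniformly to the gauge of $K$. By convexity, their gradients converge wherever the limit is differentiable.

The radial maps $K\to K_j$ and $\partial K\to\partial K_j$ are therefore uniformly bi-Lipschitz, and their derivatives converge almost everywhere to the identity. Pull the Rayleigh quotients back by these maps. The resulting forms are uniformly elliptic, with coefficients converging boundedly almost everywhere.

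Dominated convergence on a fixed test space gives upper semicontinuity of $\lambda_k$. For lower semicontinuity, take orthonormal eigenfunctions of indices $0,\dots,k$. By Rellich's theorem, a subsequence converges strongly in $L^2$ and weakly in $H^1$. The limits are orthonormal, and lower semicontinuity of the energy bounds the Rayleigh quotient on their span. ■

## 5. Remarks

**Remark 1** Since $|K|/|\Sigma|\le r\le n|K|/|\Sigma|$ and $n^{2/m}\le4$, the inradius in Theorem 1 may be replaced by the ratio of volume to surface area.

**Remark 2** The Neumann eigenvalues of a box with sides $a_1,\dots,a_n$ are the numbers $\pi^2\sum_ij_i^2/a_i^2$, where the $j_i$ are non-negative integers. By the Corollary, these numbers in increasing order also give the first $2^{n^2}$ eigenvalues of the surface of the box within an absolute constant factor, whatever the side lengths.

**Remark 3** Non-negative intrinsic curvature of the surface cannot replace convexity of the body. Every smooth closed plane curve of length $2\pi$ is intrinsically flat and has $\lambda_1=1$. Yet it may enclose a dumbbell whose first non-zero Neumann eigenvalue is arbitrarily small.

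**Remark 4** The constant produced by our proof is very large, chiefly because of the value of $\epsilon$, and we have not tried to reduce it. We do not know the best constants in Theorem 1, or whether they can be attained in the limit by thin bodies.
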